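\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Per}{Per}
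\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\title{Minimax Rates for Variational Poisson Denoising under Source Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
We study the image of least total variation among all images that pass a large collection of local Poisson likelihood ratio tests. The dimension is $2\le d\le7$, the exposure is $n$, and the intensity has a known upper bound. The test regions are required to fill a fixed fraction of every convex set of volume at least $1/n$, which is possible with polynomially many rotated boxes or ellipsoids. Under the source condition that the total variation has a subgradient in $L^{1+d/2}$ at the true image, we prove that the error in $L^{1+2/d}$ is at most $n^{-2/(d+5)}$ up to logarithms, and that this exponent is minimax optimal. The rate previously known for such estimators is $n^{-1/(d+2)}$. The same estimator is optimal, up to logarithms, over a whole scale of approximate source conditions connecting the two rates. The proof rests on a new interpolation inequality which bounds a norm in terms of the Bregman distance of the total variation. The shape of the regions matters: for axis-parallel squares or rectangles in the plane, we exhibit an image satisfying the source condition for which the error is at least of order $n^{-1/4}$, compared with $n^{-2/7}$ above.\par}

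\section{Introduction}

In photon-limited imaging, one observes a Poisson point process $Z$ on $\Omega:=(0,1)^d$ with intensity $n\hat u$. The number $n\ge3$ is the exposure, and $\hat u$ is the unknown image. The multiscale approach of Frick, Marnitz, and Munk \cite{FMM12,FMM13} reconstructs $\hat u$ by minimizing a regularization functional over all images whose local means are compatible with the data. Kanzow, Kr\"amer, Mehlitz, Wachsmuth, and Werner \cite{KKMWW} developed augmented Lagrangian methods for this model, which they call variational Poisson denoising.

The statistical guarantee in \cite{KKMWW} is that, with prescribed probability, the reconstruction is at least as regular as $\hat u$. This does not say how close it is to $\hat u$. The authors also point out that they chose squares as test regions for want of a criterion favoring other shapes. In this paper, we address both issues for the total variation functional.

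\subsection{Problem statement}

We assume that an upper bound for the image is known and normalize it to one. Images are extended by zero, and $\TV$ denotes the isotropic total variation on $\R^d$. Thus, $\hat u$ belongs to
\[
 \cU:=\{u\in BV(\R^d)\mid 0\le u\le1,\ u=0\text{ outside }\Omega\}.
\]
Let $\eta(a,b):=b-a+a\log(a/b)$ be the Kullback--Leibler divergence, with $\eta(0,b):=b$ and $\eta(a,0):=\infty$ for $a>0$. Given a finite system $\cB$ of measurable subsets of $\Omega$, we consider
\begin{equation}\label{VPD}\tag{VPD}
 \min_{u\in\cU}\ \TV(u)\quad\text{s.t.}\quad
 \eta\Bigl(Z(B),\,n\int_Bu\Bigr)\le r\quad\forall B\in\cB,
\end{equation}
where $r:=2\log(2n\,\#\cB)$. By compactness in $BV$, a solution exists whenever the problem is feasible. We write $\bar u$ for any measurable choice of a solution, and set $\bar u:=0$ in the infeasible case.

Throughout, we use the conjugate exponents
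\[
 q:=1+2/d,\qquad q':=1+d/2 .
\]
Let $\cK$ be the set of all $p\in L^{q'}(\R^d)$ with $\int pg\le\TV(g)$ for all bounded $g\in BV(\R^d)$. For instance, $\dv z\in\cK$ if $z$ is a compactly supported Lipschitz field with $|z|\le1$. For $p\in\cK$, put
\[
 D_p(u):=\TV(u)-\int pu\ \ge0 .
\]
The equation $D_p(\hat u)=0$ is the \emph{source condition} $p\in\partial\TV(\hat u)$. If it holds, $D_p(u)$ is the Bregman distance between $u$ and $\hat u$. For $d=2$, we have $q'=2$, and this is the standard condition of Burger and Osher \cite{BO}. It holds, for example, for characteristic functions of smooth sets and for all solutions of the planar Rudin--Osher--Fatemi problem, see \cite{CDPP}.

In the spirit of approximate source conditions \cite{Hof}, we also allow a defect. For a fixed $L_0>0$, and for $K\ge1$ and $D\ge0$, let
\[
 \cS(K,D):=\{u\in\cU\mid \TV(u)\le L_0,\ \exists p\in\cK\colon\ \norm{p}_{q'}\le K,\ D_p(u)\le D\}.
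\]
The choice $D=0$ gives the source condition, and $D=L_0$ gives the whole $\TV$-ball in $\cU$. By the definition of $\TV$, every element of this ball belongs to $\cS(K,D)$, for any $D>0$, once $K$ is large enough. We ask for the minimax risk on these classes, and whether \eqref{VPD} attains it.

\subsection{Error estimates for total variation methods}

Two kinds of estimates are available for multiscale total variation estimators, both in Gaussian noise. The first kind follows Nemirovski \cite{Nem} in using an interpolation inequality, see also \cite{GLM}. The strongest such result known to us is due to del \'Alamo, Li, and Munk \cite{dALM}. They apply the inequality
\begin{equation}\label{eq:CDDD}
 \norm{w}_q\le C\,\norm{w}_{B^{-d/2}_{\infty,\infty}}^{2/(d+2)}\,\norm{w}_{BV}^{d/(d+2)}
\end{equation}
of Cohen, Dahmen, Daubechies, and DeVore \cite{CDDD}, and obtain the rate $n^{-1/(d+2)}$ in $L^q$ up to logarithms. This is minimax optimal on balls of $BV\cap L^\infty$. Their bound is the same for cubes, for wavelets, and for frames containing curvelets, whose use with $\TV$ was proposed in \cite{CG}. It therefore does not distinguish between shapes.

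The second kind uses a source condition and measures the error by the Bregman distance, see \cite{FMM12}, where optimal rates for non-orthogonal systems and for scales of smoothness classes are left open. The Bregman distance of $\TV$ does not control a norm, since it is blind to monotone changes of contrast.

For deterministic noise, the source condition implies convergence of level lines \cite{CDPP,IMS}, and $L^1$-rates are known for the anisotropic total variation and images with axis-parallel edges \cite{HW}. For least squares with the anisotropic total variation on a grid, see \cite{HR}, and see \cite{ChG} for faster rates on images which are constant on axis-parallel rectangles. The benefit of thin, oriented sets near smooth edges is well known from wedgelets and curvelets \cite{Don,CD}. Those results concern images with finitely many smooth edges, whereas the elements of $\cS(K,D)$ need not have this structure.

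\subsection{Our contributions}

Define
\begin{equation}\label{eq:rate}
 \vartheta_n:=\min\Bigl(1,\max\bigl(D^{1/2},(K^{d+2}/n)^{1/(d+5)}\bigr)\Bigr),
 \qquad
 \psi_n:=\bigl(\vartheta_n^{\,d-1}/n\bigr)^{1/(d+2)} .
\end{equation}
For $2\le d\le7$, $1\le s<\infty$, and $K$ above a fixed constant, we show that the minimax $L^s$-risk on $\cS(K,D)$ is $\psi_n^{\min(1,q/s)}$ up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The solution of \eqref{VPD} attains this rate without knowledge of $K$, $D$, or $L_0$, provided that $\cB$ has polynomial size and is rich in the sense of Definition~\ref{def:rich}. For $D=0$ and fixed $K$, the quantity $\psi_n$ has order $n^{-2/(d+5)}$. Theorem~\ref{thm:squares} shows that, in the plane, axis-parallel systems containing the dyadic squares do not achieve this.

The main step is the deterministic Theorem~\ref{thm:interp}. It improves the weak form of \eqref{eq:CDDD} by a factor which is small if $w$ is the difference of two functions with a common approximate subgradient. Its proof borrows three ideas. From Ledoux's proof of \eqref{eq:CDDD} in \cite{Led}, we take the comparison of a function with local averages at a level-dependent scale. We replace rough sets by almost minimizers of the perimeter, as in the selection principle of \cite{CL}, and do so with the $\TV$-$L^1$ functional of \cite{CE}. Finally, we control normals by calibrations, as in, e.g., \cite{FHLS}.

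Section~\ref{sec:interp} proves the inequality, Section~\ref{sec:poisson} contains the statistical results, and Section~\ref{sec:concl} records the limitations.

\subsection{Notation}

We write $|A|$ for the volume, $\Per(A)$ for the perimeter, $\partial^*A$ for the reduced boundary, and $\nu_A$ for the \emph{inner} unit normal of a set $A$. We refer to \cite{AFP} for the coarea formula and other standard facts about $BV$. The norm of $L^s$ is $\norm{\cdot}_s$, and
\[
 \norm{w}_{q,\infty}:=\sup_{t>0}\,t\,|\{|w|>t\}|^{1/q}.
\]
For $0<\theta\le1$, set $\omega(\theta):=\theta$ if $d=2$, and $\omega(\theta):=\theta\log(e/\theta)$ if $d\ge3$. Note that $\theta\le\omega(\theta)\le1$. Positive constants $c,C$ may change from line to line. They depend only on $d$ unless stated otherwise.

\section{An interpolation inequality for the total variation}\label{sec:interp}

Throughout this section, $2\le d\le7$.

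\subsection{Calibrations of almost minimal sets}

We begin with a consequence of classical regularity theory. This is the only place where the geometry requires $d\le7$.

\begin{lemma}\label{lem:calib}
Let $\kappa>0$, and let $E\subset\R^d$ have finite volume and perimeter. Suppose that
\begin{equation}\label{eq:almostmin}
 \Per(E)\le\Per(A)+\kappa\,|A\triangle E|
\end{equation}
for all sets $A$ of finite volume. Then, up to a null set, $E$ is a bounded open set with $C^1$ boundary, and
\begin{equation}\label{eq:tube}
 |\{\dist(\cdot,\partial E)\le\delta\}|\le C\delta\,(1+\kappa\delta)^{d-1}\Per(E)\qquad\forall\delta>0.
\end{equation}
Moreover, there is a compactly supported field $\xi\colon\R^d\to\R^d$ with $|\xi|\le1$, $\xi=\nu_E$ on $\partial E$, $\norm{\dv\xi}_\infty\le C\kappa$, and
\begin{equation}\label{eq:modulus}
 |\xi(x)-\xi(y)|\le C\,\omega(\kappa|x-y|)\qquad\text{if }0<\kappa|x-y|\le1.
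\end{equation}
\end{lemma}

\begin{proof}
If $|E|=0$, take $E=\emptyset$ and $\xi=0$. Otherwise, rescale so that $\kappa=1$. We use the following facts about sets satisfying \eqref{eq:almostmin}, see \cite[Chapters~21, 22, 26, 28]{Mag}.
\begin{enumerate}
\item[(a)] Suppose that $\rho$ and the excess of $E$ at $x\in\partial E$ on scale $\rho$ are below a dimensional constant. Then, in a cylinder about $x$ of size comparable to $\rho$, the set $E$ is the subgraph of a $1$-Lipschitz function whose rescaled $C^{1,1/4}$-norm is at most $C$.
\item[(b)] If $x_j\in\partial E_j$ and $\rho_j\to0$, a subsequence of $(E_j-x_j)/\rho_j$ converges locally to a perimeter minimizer in $\R^d$ with $0$ on its boundary. If the limit is a half-space, the excess tends to zero.
\item[(c)] For $d\le7$, every perimeter minimizer in $\R^d$ with nonempty boundary is a half-space.
\end{enumerate}
By (b), (c), and a contradiction argument, the hypothesis of (a) holds on a scale depending only on $d$. Hence, there is $\rho_0=\rho_0(d)$ such that, near every boundary point, $E$ is the subgraph of a function $f$ on a ball of radius $\rho_0$ in $\R^{d-1}$, with $\norm{f}_{C^{1,1/4}}\le C$. Varying $f$ in \eqref{eq:almostmin} gives
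\begin{equation}\label{eq:EL}
 |\dv a(\nabla f)|\le1,\qquad a(\zeta):=\zeta/\sqrt{1+|\zeta|^2}.
\end{equation}

We claim that $\nabla f$ has modulus of continuity $C\omega$ on the ball of radius $\rho_0/2$. For $d=2$, this is immediate from \eqref{eq:EL}. For $d\ge3$, we recall the standard argument. Difference quotients and the interior $W^{2,m}$-estimates \cite[Chapters~8, 9]{GT} bound $\nabla f$ locally in $C^{1/2}$. On a ball of radius $\rho$, the error made by linearizing $a(\nabla f)$ at the center is therefore $O(\rho)$. Thus, $\nabla f$ is within $C\rho$, in root mean square, of the gradient of a solution of a homogeneous elliptic equation with constant coefficients. The root mean square distance $e(\rho)$ of $\nabla f$ from the affine maps consequently satisfies
\[
 e(\lambda\rho)\le C\lambda^2e(\rho)+C_\lambda\,\rho\qquad(0<\lambda<1/2).
\]
Iteration yields $e(\rho)\le C\rho$. The best affine approximations on consecutive dyadic balls then differ by $O(\rho)$ in value and by $O(1)$ in slope. Summing these differences proves the claim.

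Choose a maximal $\rho_0/8$-separated set $\{x_i\}\subset\partial E$. It has at most $C\Per(E)$ elements. Hence, $E$ is bounded, and \eqref{eq:tube} follows by summing over the graphs. In the $i$-th cylinder, extend $\nu_E$ to a field $\xi^i$ which is constant along the axis. By \eqref{eq:EL}, $|\dv\xi^i|\le1$. Take smooth functions $\chi_i\ge0$, supported within distance $\rho_0/4$ of $x_i$, such that $|\nabla\chi_i|\le C$ and $\sum\chi_i\le1$, with equality on $\partial E$. Their supports have bounded overlap, so $\xi:=\sum\chi_i\xi^i$ has the required properties.
\end{proof}

\subsection{Averaging along level surfaces}

The following setting is used for the rest of the section.

\begin{assumption}\label{ass}
We are given $u,v\in\cU$, $p\in\cK$, and numbers $L,K>0$ and $D\ge0$ with
\[
 \TV(u)+\TV(v)\le L,\qquad D_p(u)+D_p(v)\le D,\qquad\norm{p}_{q'}\le K.
\]
We set $w:=v-u$.
\end{assumption}

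The next result attaches to most points $x$ a convex set on most of which $w$ stays close to $w(x)$. A bound on the total variation alone gives this for cubes of side length $h$, with an exceptional set of order $hL/t$. Under Assumption~\ref{ass}, one may use sets of the much larger volume $h\ell^{d-1}$.

\begin{proposition}\label{prop:avg}
Let Assumption~\ref{ass} hold, let $t,\ell>0$ and $\theta\in(0,1]$, and set $h:=\omega(\theta)\ell$. There are a Borel set $\cG\subset\R^d$ and bounded convex sets $P_x$, $x\in\cG$, with $|P_x|\ge c_*h\ell^{d-1}$ for some $c_*=c_*(d)>0$, such that
\[
 \mu(\mathrm dx,\mathrm dy):=\one_{\cG}(x)\,|P_x|^{-1}\one_{P_x}(y)\dd x\dd y
\]
is a Borel measure with the following properties.
\begin{enumerate}
\item[(a)] $\mu(\R^d\times A)\le C|A|$ for all Borel sets $A$.
\item[(b)] For $N:=\{(x,y)\mid|w(x)-w(y)|>3t\}$, we have
\[
 |\R^d\setminus\cG|+\mu(N)\le C\Bigl(\frac{hL}{t}+\frac{\ell D}{\theta t}+\Bigl(\frac{K\ell}{\theta}\Bigr)^{q'}\Bigr).
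\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\kappa:=\theta/\ell$, and let $M$ denote the sum in parentheses in (b).

\emph{Step 1: Quantization.}
Mollify $u$ and $v$ to obtain nonnegative $u',v'\in C_c^\infty(\R^d)$. With $w':=v'-u'$, we can arrange that $\TV(u')+\TV(v')\le L$ and
\begin{equation}\label{eq:moll}
 D_p(u')+D_p(v')\le D+\theta^2L,\qquad|\{|w-w'|>t/2\}|\le M.
\end{equation}
For $\alpha_1,\alpha_2\in(0,1)$, let
\[
 G:=\lfloor u'/t+\alpha_1\rfloor+\lfloor v'/t+\alpha_2\rfloor .
\]
By Sard's theorem, the jump sets of the two summands are compact smooth hypersurfaces for almost all $(\alpha_1,\alpha_2)$. Their intersection is $\Hd$-null for almost all pairs, because distinct values of $\alpha_2$ give disjoint jump sets. Let $J$ be their union. Apart from the intersection, $G$ jumps by exactly one across $J$. Furthermore,
\begin{equation}\label{eq:segment}
 [x,y]\cap J=\emptyset\quad\Longrightarrow\quad|w'(x)-w'(y)|\le2t.
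\end{equation}
By the coarea formula, the mean of $\TV(G)$ over $(\alpha_1,\alpha_2)$ is $(\TV(u')+\TV(v'))/t$. The mean of $G$ is $(u'+v')/t$. We can thus fix a pair as above for which
\begin{equation}\label{eq:G}
 h\TV(G)+D_p(G)/\kappa\le2M.
\end{equation}

\emph{Step 2: Replacement by almost minimal level sets.}
The functional
\[
 \Psi(H):=\TV(H)+\kappa\norm{H-G}_1
\]
has a minimizer $H\in BV(\R^d)$ by the direct method. After truncation, $0\le H\le\max G$. Since $G$ is integer-valued, the coarea formula gives $\Psi(H)=\int_0^1\Psi(\lfloor H+\alpha\rfloor)\dd\alpha$. Hence, we may assume that $H$ is integer-valued, too.

Each set $E_k:=\{H\ge k\}$, $k\ge1$, satisfies \eqref{eq:almostmin}. This follows by comparing $H$ with $H-\one_{E_k}+\one_A$ and using $\TV(H)=\sum_k\Per(E_k)$. We take the open representatives and the fields $\xi_k$ from Lemma~\ref{lem:calib}, and set $E_0:=\R^d$ and $\xi_0:=0$. The open sets $O_k:=E_k\setminus\overline{E_{k+1}}$, $k\ge0$, are disjoint and cover almost all of $\R^d$. Note also that $\TV(H)\le\Psi(H)\le\Psi(G)=\TV(G)$.

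Let $\sigma:=\sign(G-H)$, $S:=\{G\ne H\}$, and $X:=\TV(H+\sigma)-\TV(H)$. We claim that
\begin{equation}\label{eq:X}
 |S|\le X/\kappa\le CM.
\end{equation}
The first inequality is $\Psi(H)\le\Psi(H+\sigma)$. For the second, observe that $\sigma$ is the truncation of $G-H$ to $[-1,1]$. At $\Hd$-almost every jump point, the jumps therefore satisfy $[\sigma]=\lambda([G]-[H])$ for some $\lambda\in[0,1]$. By convexity,
\[
 |[H+\sigma]|+|[G-\sigma]|\le|[H]|+|[G]|.
\]
Derivatives of integer-valued $BV$ functions consist of jumps only. Integrating and using $p\in\cK$, we obtain
\[
 X\le\TV(G)-\TV(G-\sigma)\le D_p(G)+\int p\sigma\le D_p(G)+K|S|^{1/q}.
\]
By Young's inequality, the last term is at most $\kappa|S|/2+C\kappa(K/\kappa)^{q'}$. Since $\kappa|S|\le X$, the claim follows from \eqref{eq:G}.

\emph{Step 3: Control of the normals.}
Let $A_k:=\{H+\sigma\ge k\}$. For $k\ge1$, the divergence theorem on $A_k$ and on $E_k$ yields
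\begin{align*}
 \frac12\int_{\partial^*A_k}|\nu_{A_k}-\xi_k|^2\dd\Hd
 &\le\int_{\partial^*A_k}(1-\nu_{A_k}\cdot\xi_k)\dd\Hd\\
 &=\Per(A_k)-\Per(E_k)+\int(\one_{A_k}-\one_{E_k})\dv\xi_k .
\end{align*}
We have $\sum_k|A_k\triangle E_k|=|S|$ and $\sum_k\Per(A_k)=\TV(H)+X$. Together with \eqref{eq:G}, \eqref{eq:X}, and $h\le1/\kappa$, this gives
\begin{equation}\label{eq:tilt}
 \sum_{k\ge1}\int_{\partial^*A_k}\bigl(h+\kappa^{-1}|\nu_{A_k}-\xi_k|^2\bigr)\dd\Hd\le CM.
\end{equation}
We will use that, inside $O_k$, the sets $A_k$ and $A_{k+1}$ coincide with $\{G\ge k\}$ and $\{G\ge k+1\}$, respectively.

\emph{Step 4: The convex sets.}
Partition $\R^d$ into cubes $Q$ of side length $\ell$, with centers $x_Q$ and $2\ell$-neighborhoods $Q^*$. By \eqref{eq:modulus}, every $\xi_k$ oscillates by at most $Ch/\ell$ on $Q^*$. For $k\ge0$, define
\[
 R_{k,Q}:=\{\tau\in\R^d\mid|\tau|<\ell,\ \xi_{k+1}(x_Q)\cdot\tau<h,\ -\xi_k(x_Q)\cdot\tau<h\}.
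\]
This convex set contains at least half of the centrally symmetric set $\{|\tau|<\ell,\ |\xi_{k+1}(x_Q)\cdot\tau|<h\}$. Its volume is therefore at least $c_*h\ell^{d-1}$. With a dimensional constant $C_1$,
\begin{equation}\label{eq:cone}
 \xi_{k+1}(z)\cdot\tau\le C_1h,\qquad-\xi_k(z)\cdot\tau\le C_1h
 \qquad\forall z\in Q^*,\ \tau\in R_{k,Q}.
\end{equation}
Let $\cG$ consist of all $x\notin J$ with $x\in O_{G(x)}$ and $\dist(x,\partial E_j)>C_1h$ for all $j$. By \eqref{eq:tube} and $\kappa h\le1$,
\[
 |\R^d\setminus\cG|\le|S|+Ch\TV(H)\le CM.
\]
For $x\in\cG\cap Q\cap O_k$, set $P_x:=x+R_{k,Q}$.

For such $x$ and $\tau\in R_{k,Q}$, the segment $[x,x+\tau]$ stays in $O_k$. Indeed, suppose that it first leaves $O_k$ through $\partial E_{k+1}$. Until then, the Lipschitz function $\delta(\lambda):=\dist(x+\lambda\tau,\partial E_{k+1})$ is at most $\ell$. Almost everywhere, $\delta'(\lambda)=-\xi_{k+1}(z)\cdot\tau$, where $z\in Q^*$ is a nearest boundary point. Now \eqref{eq:cone} implies $\delta(0)\le C_1h$, contrary to $x\in\cG$. The second inequality in \eqref{eq:cone} excludes an exit through $\partial E_k$ in the same way.

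In particular, $P_x\subset O_k$. Thus, a point $y\in P_x$ determines $k$ and leaves only boundedly many choices for $Q$. Each pair $(k,Q)$ contributes at most one to the density of the second marginal of $\mu$. This proves (a).

\emph{Step 5: Segments which meet $J$.}
Fix $k$, $Q$, and $\tau\in R_{k,Q}$. Consider the points $x\in\cG\cap Q\cap O_k$ for which $[x,x+\tau]$ meets $J$, and let $z\in O_k\cap Q^*$ be the first such point on the segment. Before $z$, we have $G=k$. Except for a null set of $x$, the function $G$ jumps at $z$ between $k$ and $k\pm1$. By the observation at the end of Step~3, either
\[
 z\in\partial^*A_{k+1},\ \ \nu_{A_{k+1}}(z)\cdot\tau\ge0,
 \qquad\text{or}\qquad
 z\in\partial^*A_k,\ \ \nu_{A_k}(z)\cdot\tau\le0.
\]
By the area formula for $(z,\lambda)\mapsto z-\lambda\tau$, the set of these $x$ has volume at most
\[
 \int_{\partial^*A_{k+1}\cap Q^*}(\nu_{A_{k+1}}\cdot\tau)_+\dd\Hd
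 +\int_{\partial^*A_k\cap Q^*}(-\nu_{A_k}\cdot\tau)_+\dd\Hd .
\]
By \eqref{eq:cone}, the integrand on $\partial^*A_j$, $j\in\{k,k+1\}$, is at most
\[
 C_1h+\ell\,|\nu_{A_j}-\xi_j|\le(C_1+1)h+\kappa^{-1}|\nu_{A_j}-\xi_j|^2 .
\]
Average over $\tau$, and sum over $k$ and $Q$. The sets $Q^*$ have bounded overlap, so \eqref{eq:tilt} gives $\mu(\{(x,y)\mid[x,y]\cap J\ne\emptyset\})\le CM$.

By \eqref{eq:segment}, every other pair in $N$ has an entry in $\{|w-w'|>t/2\}$. Both marginals of $\mu$ have bounded density, so these pairs have measure at most $CM$ by \eqref{eq:moll}. This proves (b).
\end{proof}

\subsection{From Bregman distances to norms}

We now specify the test regions.

\begin{definition}\label{def:rich}
Let $\beta\in(0,1]$ and $m>0$. A system $\cB$ is \emph{$(\beta,m)$-rich} if every convex set $P\subset\Omega$ with $|P|\ge m$ contains some $B\in\cB$ with $|B|\ge\beta|P|$.
\end{definition}

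\begin{example}\label{ex:rich}
By John's theorem, a convex set $P\subset\Omega$ with $|P|\ge1/n$ contains an open ellipsoid of volume at least $d^{-d}|P|$. All its semiaxes have length at least $c/n$. Shrink it by the factor two, and round its center, semiaxes, and orientation to nets of mesh $c'/n$. For small $c'=c'(d)$, the result still lies in $P$ and has comparable volume. Hence, there is a $(\beta,1/n)$-rich system of at most $n^\Gamma$ ellipsoids, with $\beta$ and $\Gamma$ depending only on $d$. Inscribing a box or a simplex in each ellipsoid gives rich systems of rotated boxes or of simplices.
\end{example}

\begin{theorem}\label{thm:interp}
Let $2\le d\le7$, and let Assumption~\ref{ass} hold. Suppose that $\cB$ is $(\beta,m)$-rich, that $\varepsilon\ge\sqrt m$, and that
\begin{equation}\label{eq:means}
 \Bigl|\int_Bw\Bigr|\le\varepsilon\,|B|^{1/2}\qquad\forall B\in\cB.
\end{equation}
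Then, with a constant $C=C(d,\beta)$,
\begin{equation}\label{eq:main}
 \norm{w}_{q,\infty}\le C\,\varepsilon^{\frac2{d+2}}\,L^{\frac d{d+2}}\,\omega(\theta)^{\frac{d-1}{d+2}},
\end{equation}
where
\begin{equation}\label{eq:theta}
 \theta:=\min\Bigl(1,\max\bigl((D/L)^{1/2},(\varepsilon K^{q'}/L)^{2/(d+5)}\bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Fix $t\in(0,1]$, and define $\ell$ by $c_*\omega(\theta)\ell^d=2\varepsilon^2/(\beta t^2)$. Put
\[
 \Phi:=\varepsilon^{2/d}L\,\omega(\theta)^{1-1/d}.
\]
Proposition~\ref{prop:avg}, together with $\omega(\theta)\ge\theta$ and $2q'/d=q$, gives
\[
 t^q\bigl(|\R^d\setminus\cG|+\mu(N)\bigr)
 \le C\Phi\Bigl(1+\frac{D}{L\theta^2}+\frac{\varepsilon K^{q'}}{L\theta^{(d+5)/2}}\Bigr).
\]
If $\theta<1$, the last factor is at most three. If $\theta=1$, we apply the proposition instead with $p=0$, $D=L$, and $K^{q'}=L/\varepsilon$, and reach the same conclusion. Thus,
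\begin{equation}\label{eq:Phi}
 t^q\bigl(|\R^d\setminus\cG|+\mu(N)\bigr)\le C\Phi.
\end{equation}

Let $x\in\cG$ satisfy $|w(x)|>5t$, and put $N_x:=\{y\in P_x\mid(x,y)\in N\}$. We claim that
\begin{equation}\label{eq:claim}
 \frac\beta2|P_x|\le\int_{N_x}\bigl(2+|w|/t\bigr).
\end{equation}
This is clear if $|N_x|\ge|P_x|/2$, so assume the opposite. By symmetry, let $w(x)>5t$. Then $w>2t$ on $P_x\setminus N_x$, and this set lies in $\Omega$. Consequently, $|P_x\cap\Omega|\ge|P_x|/2\ge\varepsilon^2\ge m$. Richness provides $B\in\cB$ with $B\subset P_x$ and $|B|\ge\beta|P_x|/2\ge\varepsilon^2/t^2$. By \eqref{eq:means},
\[
 t|B|\ge\int_Bw\ge2t|B|-\int_{N_x}(2t+|w|),
\]
which proves \eqref{eq:claim}.

Dividing \eqref{eq:claim} by $|P_x|$ and integrating over $x$, we find
\[
 |\{|w|>5t\}|\le|\R^d\setminus\cG|+\frac2\beta\int_N\bigl(2+|w(y)|/t\bigr)\,\mu(\mathrm dx,\mathrm dy).
\]
Proposition~\ref{prop:avg}(a) implies
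\[
 \int_N|w(y)|\dd\mu\le\int_0^\infty\min\bigl(\mu(N),C\lambda^{-q}\norm{w}_{q,\infty}^q\bigr)\dd\lambda
 \le C\mu(N)^{1/q'}\norm{w}_{q,\infty}.
\]
Multiply the previous inequality by $t^q$, use \eqref{eq:Phi}, and take the supremum over $t\in(0,1]$. Since $|w|\le1$, we arrive at
\[
 \norm{w}_{q,\infty}^q\le C\Phi+C\Phi^{1/q'}\norm{w}_{q,\infty}.
\]
The left-hand side is finite, so Young's inequality gives $\norm{w}_{q,\infty}^q\le C\Phi$. This is \eqref{eq:main}.
\end{proof}

\begin{remark}
For $d=2$, the theorem contains no logarithm and yields
\[
 \norm{v-u}_{2,\infty}\le C\bigl(\varepsilon^{1/2}L^{3/8}D^{1/8}+\varepsilon^{4/7}L^{3/7}K^{1/7}\bigr).
\]
If $p\in\partial\TV(u)$, one may take for $D$ the Bregman distance between $v$ and $u$. The corresponding bound from \eqref{eq:CDDD} is $C\varepsilon^{1/2}L^{1/2}$.
\end{remark}

\section{Error analysis of the Poisson denoising model}\label{sec:poisson}

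A Poisson variable $Y$ with mean $b$ satisfies $\mathbb P[\eta(Y,b)>x]\le2e^{-x}$ by Chernoff's bound. By the choice of $r$, the event
\[
 \mathcal A:=\Bigl\{\eta\Bigl(Z(B),n\int_B\hat u\Bigr)\le r/2\quad\forall B\in\cB\Bigr\}
\]
has probability at least $1-1/n$. On $\mathcal A$, the true image is feasible, so the regularity guarantee $\TV(\bar u)\le\TV(\hat u)$ holds. Since $\eta(a,b)\ge(\sqrt a-\sqrt b)^2$, we also have on $\mathcal A$ that
\begin{equation}\label{eq:hell}
 \Bigl|\Bigl(\int_B\bar u\Bigr)^{1/2}-\Bigl(\int_B\hat u\Bigr)^{1/2}\Bigr|\le2\sqrt{r/n}\qquad\forall B\in\cB.
\end{equation}
For later use, we note that \eqref{eq:rate} and $K\ge1$ imply
\begin{equation}\label{eq:ident}
 \vartheta_n^2/\psi_n=(n\vartheta_n^{d+5})^{1/(d+2)},\qquad
 \vartheta_n\ge n^{-1/(d+5)},\qquad 1/n\le\psi_n\le1.
\end{equation}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Let $2\le d\le7$, and let $\cB$ be $(\beta,1/n)$-rich with $\#\cB\le n^\Gamma$. There is $C=C(d,L_0,\beta,\Gamma)$ such that, for all $n\ge3$, $K\ge1$, $D\ge0$, and $s\in[1,\infty)$,
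\[
 \sup_{\hat u\in\cS(K,D)}\mathbb E\norm{\bar u-\hat u}_s\le C(\log n)^3\,\psi_n^{\min(1,q/s)}.
\]
The same bound holds for $\norm{\bar u-\hat u}_s$ on the event $\mathcal A$, for every solution $\bar u$ of \eqref{VPD}.
\end{theorem}

\begin{proof}
We work on $\mathcal A$. Let $p$ be as in the definition of $\cS(K,D)$, and put $w:=\bar u-\hat u$, $\Lambda:=\log n$, and $y:=\norm{w}_q/\psi_n$. Since both images are bounded by one, \eqref{eq:hell} gives \eqref{eq:means} with
\[
 \varepsilon:=4\sqrt{r/n}\in\bigl[n^{-1/2},\,C(\Lambda/n)^{1/2}\bigr].
\]
From $\TV(\bar u)\le\TV(\hat u)$, we obtain
\[
 D_p(\hat u)+D_p(\bar u)\le2D_p(\hat u)-\int pw\le2D+K\psi_ny.
\]
Apply Theorem~\ref{thm:interp} with this bound in place of $D$, and with $L=2L_0$. If $\vartheta_n<1$, then $D\le\vartheta_n^2$ and $K^{d+2}\le n\vartheta_n^{d+5}$, so $K\psi_n\le\vartheta_n^2$ by \eqref{eq:ident}. The number $\theta$ in \eqref{eq:theta} therefore satisfies
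\[
 cn^{-1/(d+5)}\le\theta\le C\Lambda^{1/(d+5)}\,\vartheta_n\,(1+y)^{1/2}.
\]
These bounds also hold if $\vartheta_n=1$. The lower bound gives $\omega(\theta)\le C\Lambda\theta$. With $\gamma:=(d-1)/(d+2)\le2/3$, inequality \eqref{eq:main} becomes
\[
 \norm{w}_{q,\infty}\le C\Lambda^{\frac1{d+2}+\gamma\frac{d+6}{d+5}}\,\psi_n(1+y)^{\gamma/2}
 \le C\Lambda^{\frac1{d+2}+1}\,\psi_n(1+y)^{1/3}.
\]
As $|w|\le1$ and $|\Omega|=1$, the layer cake formula yields $\norm{w}_q^q\le n^{-q}+q\Lambda\norm{w}_{q,\infty}^q$. Hence, $y\le C\Lambda^2(1+y)^{1/3}$, which implies $y\le C\Lambda^3$.

This settles $s=q$. For $s<q$, use $\norm{w}_s\le\norm{w}_q$, and for $s>q$, use $\norm{w}_s\le\norm{w}_q^{q/s}$. The complement of $\mathcal A$ contributes at most $1/n\le\psi_n$ to the expectation.
\end{proof}

\begin{remark}
The proof applies to every feasible point whose objective value exceeds the minimum by at most $\vartheta_n^2$. It also applies to region-dependent thresholds $r_B\le r$, on the event that $\hat u$ is feasible. Problem \eqref{VPD} belongs to the class treated by the safeguarded augmented Lagrangian method of \cite[Section~2]{KKMWW}, whatever the shape of the regions.
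\end{remark}

The defect $D$ makes the theorem useful for images which violate the source condition.

\begin{example}
Let $\hat u=g_1+g_2\one_E\in\cU$, where $g_1,g_2\in C_c^2(\Omega)$ and $E$ is a bounded $C^2$ domain, and let $L_0\ge\TV(\hat u)$. For small $\delta>0$, write $T_\delta(\zeta):=\zeta/(|\zeta|^2+\delta^2)^{1/2}$. Take the field $T_\delta(\nabla g_1)$ outside $E$, the field $T_\delta(\nabla g_1+\nabla g_2)$ inside $E$, and $T_\delta(g_2)$ times the gradient of the signed distance (positive in $E$) near $\partial E$. Join them by a partition of unity within distance $\delta$ of $\partial E$, using only the third field on $\partial E$.

The resulting field $z$ satisfies $|z|\le1$ and has Lipschitz constant $O(1/\delta)$. Since $|\zeta|-\zeta\cdot T_\delta(\zeta)\le\delta$, the function $p:=-\dv z$ gives $K=O(1/\delta)$ and $D=O(\delta)$. With $\delta:=n^{-2/(3d+9)}$, Theorem~\ref{thm:upper} yields the $L^q$-rate $n^{-4/(3d+9)}$ up to logarithms. This is polynomially faster than $n^{-1/(d+2)}$. We do not claim that it is optimal for these particular images.
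\end{example}

\subsection{Minimax lower bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge2$. There are $K_0,n_0,c>0$, depending only on $d$ and $L_0$, such that, for all $n\ge n_0$, $K\ge K_0$, $D\ge0$, and $s\in[1,\infty)$,
\[
 \inf_{\tilde u}\ \sup_{\hat u\in\cS(K,D)}\mathbb E\norm{\tilde u-\hat u}_s\ge c\,\psi_n^{\min(1,q/s)},
\]
where the infimum is over all estimators based on $Z$.
\end{theorem}

\begin{proof}
Fix a smooth domain, compactly contained in $\Omega$, whose boundary has a flat piece. Let $\varphi_0$ be the signed distance to its boundary, positive inside. Choose $a>0$ so small that $\{\varphi_0\ge-3a\}\subset\Omega$, that $\varphi_0$ is smooth on $\{|\varphi_0|<3a\}$, and that $\varphi_0(x)=x_d$ on the cube $Q_0=(-a,a)^d$ in suitable coordinates $x=(x',x_d)$. Write $\vartheta:=\vartheta_n$. With a small constant $A>0$, we use two profiles:
\begin{enumerate}
\item[(i)] $g(\lambda):=A\min((\lambda+2a)_+,4a)$, together with $h:=\psi_n$;
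\item[(ii)] $g(\lambda):=A(\one_{\lambda>-2a}+\one_{\lambda>0})$, together with $h:=\psi_n^q$.
\end{enumerate}
In both cases, let $\ell:=h/\vartheta$. Then $h\le\ell\le\psi_n/\vartheta\le n^{-1/(d+5)}$, which is less than $a$ for $n\ge n_0$.

\emph{Step 1: The hypotheses.}
Place disjoint translates of $(-\ell,\ell)^{d-1}\times(-h,h)$ in $Q_0$. In case (i), use a number of order $h^{-1}\ell^{1-d}$ of these cells. In case (ii), use a number of order $\ell^{1-d}$, all centered on $\{x_d=0\}$. Fix $b\in C_c^\infty((-1,1)^d)$ with $0\le b\le1$ and $b=1$ on $[-1/2,1/2]^d$, and let $b_j$ be its rescaled copy on the $j$-th cell. For a vector $\iota$ with entries in $\{0,1\}$, set
\[
 \varphi_\iota:=\varphi_0+c_0h\sum_j\iota_jb_j,\qquad u_\iota:=g\circ\varphi_\iota .
\]
For small $c_0\in(0,1/2)$, we have $\partial_d\varphi_\iota\in[1/2,3/2]$ and $|\nabla'\varphi_\iota|\le Cc_0\vartheta$ on $Q_0$. The relevant level surfaces have bounded area. Thus, $u_\iota\in\cU$ and $\TV(u_\iota)\le L_0$ for small $A$.

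\emph{Step 2: Membership in $\cS(K,D)$.}
Choose $\chi\in C_c^\infty((-3a,3a))$ with $0\le\chi\le1$ and $\chi=1$ on $[-2a,2a]$. Put $\nu_\iota:=\nabla\varphi_\iota/|\nabla\varphi_\iota|$ and
\[
 p_\iota:=-\dv\bigl(\chi(\varphi_0)\nu_\iota\bigr)\in\cK .
\]
Let $K_0:=1+2\norm{p_0}_{q'}$, where $p_0$ corresponds to $\iota=0$. The coarea formula and the divergence theorem give $D_{p_\iota}(u_\iota)=0$ and
\[
 D_{p_0}(u_\iota)=\int\!\!\int_{\{\varphi_\iota=\lambda\}}(1-\nu_0\cdot\nu_\iota)\dd\Hd\dd g(\lambda)\le Cc_0^2\vartheta^2 .
\]
If $\vartheta^2\le D$, this proves $u_\iota\in\cS(K,D)$ for small $c_0$.

Otherwise, $\vartheta^{d+5}\le K^{d+2}/n$, so $\vartheta^2/\psi_n\le K$ by \eqref{eq:ident}. Outside the cells, $p_\iota=p_0$. On the cells,
\[
 p_\iota=-|\nabla\varphi_\iota|^{-1}(I-\nu_\iota\otimes\nu_\iota):\nabla^2\varphi_\iota .
\]
The tangential, mixed, and normal entries of $\nabla^2\varphi_\iota$ are bounded by $Cc_0/h$ times $\vartheta^2$, $\vartheta$, and $1$, respectively. The corresponding entries of $I-\nu_\iota\otimes\nu_\iota$ are bounded by $C$, $C\vartheta$, and $C\vartheta^2$. Hence, $|p_\iota|\le Cc_0\vartheta^2/h$ on the cells. Their total volume is at most one in case (i) and at most $Ch$ in case (ii). In both cases, for small $c_0$,
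\[
 \norm{p_\iota}_{q'}\le\norm{p_0}_{q'}+Cc_0\vartheta^2/\psi_n\le K,
\]
and so $u_\iota\in\cS(K,0)$.

\emph{Step 3: Assouad's lemma.}
Let $\iota$ and $\iota'$ differ in one entry. All hypotheses are at least $A\min(a,1)$ on $Q_0$. The Kullback--Leibler divergence between the two Poisson processes is $n\int\eta(u_\iota,u_{\iota'})\le Cn\norm{u_\iota-u_{\iota'}}_2^2$. This is at most $Cnh^3\ell^{d-1}$ in case (i) and at most $Cnh\ell^{d-1}$ in case (ii). Both expressions equal $Cn\psi_n^{d+2}\vartheta^{1-d}=C$.

The distance $\norm{u_\iota-u_{\iota'}}_1$ is at least $ch^2\ell^{d-1}$ in case (i) and at least $ch\ell^{d-1}$ in case (ii). By Assouad's lemma \cite[Theorem~2.12]{Tsy}, bounded divergence between neighbors forces every estimator to misclassify, for some $\iota$, a fixed expected fraction of the entries. In either case, the maximal $L^1$-risk on the union of the cells is therefore at least $ch$.

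Case (i) gives the bound $c\psi_n$ for all $s\ge1$. In case (ii), the union has volume at most $Ch$, and H\"older's inequality gives the bound $ch^{1/s}=c\psi_n^{q/s}$.
\end{proof}

\subsection{Axis-parallel regions}

Finally, we show that richness cannot be omitted from Theorem~\ref{thm:upper}. The lower bound holds for the exact solutions of \eqref{VPD}.

\begin{theorem}\label{thm:squares}
Let $d=2$. There are $c>0$ and an image $\hat u\in\cU$ satisfying the source condition with the following property. For each $n$, let $\cB$ consist of at most $n^\Gamma$ axis-parallel rectangles, with $\Gamma$ fixed, including all dyadic squares in $\Omega$ of side length between $n^{-1/2}$ and $1$. Then, for all large $n$, with probability at least $1-1/n$, every solution of \eqref{VPD} satisfies
\[
 \norm{\bar u-\hat u}_2\ge c\,(\log n/n)^{1/4}.
\]
\end{theorem}

\begin{proof}
Let $E$ be the union of $k$ open discs of radius $\varrho:=1/(8k)$, centered at the points $\frac{2i-1}{2k}(1,1)$, $i=1,\dots,k$. The absolute constant $k$ will be fixed below. Put $\hat u:=\one_E$. Around each center, take the outward radial field whose length at distance $\rho$ is $\min(\rho/\varrho,(2-\rho/\varrho)_+)$. The divergence $p\in\cK$ of the sum of these fields equals $2/\varrho$ on $E$ and is at least $-1/\varrho$ elsewhere. Thus, $D_p(\hat u)=0$. We work on $\mathcal A$ and write $\delta:=\sqrt{r/n}$, which tends to zero.

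\emph{Step 1: Slack in the constraints.}
If $\eta(a,b)\le r/2$, $b'\ge7b/8$, and $|\sqrt{b'}-\sqrt b|\le\sqrt r/16$, then $\eta(a,b')\le r$. For $b=0$, this holds because $a=0$. For $b>0$ and $y$ between $\sqrt b$ and $\sqrt{b'}$, the number $e:=\sqrt a-y$ satisfies $|e|\le\sqrt r$, and
\[
 \frac{\mathrm d}{\mathrm dy}\eta(a,y^2)=-4e-2e^2/y .
\]
Integration gives $\eta(a,b')-\eta(a,b)\le r/4+r\log(8/7)<r/2$.

\emph{Step 2: A feasible image of smaller variation.}
Fix a smooth $\zeta$ with $0\le\zeta\le1$, supported in $(\pi/6,\pi/3)$, with $I:=\int\zeta>0$. For $0<h<\varrho$, enlarge each disc $\Delta$ to $\Delta_h:=\{\rho<\varrho+h\zeta(\phi)\}$, in polar coordinates about its center. Let $v$ equal $|\Delta|/|\Delta_h|$ on each $\Delta_h$ and vanish elsewhere. From $|\Delta_h|=\pi\varrho^2+\varrho hI+O(h^2)$ and $\Per(\Delta_h)=2\pi\varrho+hI+O(h^2)$, we get, for fixed $k$,
\begin{equation}\label{eq:gain}
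 \TV(v)=\TV(\hat u)-khI+O(h^2).
\end{equation}

For every axis-parallel rectangle $B$, with an absolute constant $C$,
\begin{equation}\label{eq:rect}
 |B\cap(\Delta_h\setminus\Delta)|\le C\bigl(h|B\cap\Delta|^{1/2}+h^2\bigr).
\end{equation}
To see this, put the origin at the center of $\Delta$. Points of $\Delta_h\setminus\Delta$ have coordinates in $[\varrho/2,2\varrho]$ and squared norm in $[\varrho^2,\varrho^2+3\varrho h]$. Vertical sections of this set thus have length at most $3h$. If $\lambda$ is the horizontal extent of its intersection with $B$, the left-hand side of \eqref{eq:rect} is at most $3h\lambda$. This suffices for $\lambda\le24h$. For $\lambda>24h$, choose $x,y$ in the intersection with $y_1-x_1\ge\lambda/2$. Then $x_2-y_2\ge\lambda/16$, and $B$ contains $[x_1,y_1]\times[y_2,x_2]$. Shrink this rectangle by the factor four towards its lower left corner. Comparison with $(x+y)/2$ shows that all points of the smaller rectangle have squared norm at most $\varrho^2+3\varrho h-\varrho\lambda/8<\varrho^2$. Hence, $|B\cap\Delta|\ge c\lambda^2$, and \eqref{eq:rect} follows.

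The projections of the enlarged discs onto either axis are disjoint, so $\partial B$ meets at most four of them. The others contribute zero to $\int_B(v-\hat u)$. Using \eqref{eq:rect} and $1-|\Delta|/|\Delta_h|\le3h/\varrho$, we obtain $|\int_B(v-\hat u)|\le C(h|B\cap E|^{1/2}+h^2)$. Therefore,
\[
 \Bigl|\Bigl(\int_Bv\Bigr)^{1/2}-\Bigl(\int_B\hat u\Bigr)^{1/2}\Bigr|\le Ch,
\]
with $C$ independent of $k$. Take $h:=c_1\delta$ with a small absolute constant $c_1$. For large $n$, we have $v\ge7\hat u/8$, so $v$ is feasible by Step~1. By \eqref{eq:gain},
\begin{equation}\label{eq:TVup}
 \TV(\bar u)\le\TV(\hat u)-c_1Ik\delta/2.
\end{equation}

\emph{Step 3: The solution has mass outside $E$.}
By \eqref{eq:hell} with $B=\Omega$, we have $\int\bar u\ge|E|-4\delta|E|^{1/2}$. Consequently,
\[
 \TV(\bar u)\ge\int p\bar u\ge\frac2\varrho\int_\Omega\bar u-\frac3\varrho\int_{\Omega\setminus E}\bar u
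 \ge\TV(\hat u)-8\sqrt{\pi k}\,\delta-\frac3\varrho\int_{\Omega\setminus E}\bar u.
\]
Fix $k$ so large that $c_1Ik/2>8\sqrt{\pi k}$. From now on, constants may depend on $k$. Comparison with \eqref{eq:TVup} gives $\int_{\Omega\setminus E}\bar u\ge c_2\delta$ for some $c_2>0$.

\emph{Step 4: This mass is concentrated near $E$.}
Let $T\ge4$. Up to a null set, the points of $\Omega$ at distance more than $T\delta$ from $E$ are covered by maximal dyadic squares disjoint from $E$, each of side length at least $T\delta/4\ge n^{-1/2}$. On $\mathcal A$, such a square has $Z(B)=0$, so feasibility gives $\int_B\bar u\le\delta^2$. Its parent meets $\partial E$, so at most $C/\lambda$ of these squares have side length $\lambda$. Summing over dyadic $\lambda$, we see that they carry mass at most $C\delta/T$.

Fix $T$ so that this is at most $c_2\delta/2$. Then $\bar u$ has mass at least $c_2\delta/2$ on a set of area at most $C\delta$ on which $\hat u$ vanishes. The Cauchy--Schwarz inequality gives $\norm{\bar u-\hat u}_2\ge c\sqrt\delta$. Since $r\ge\log n$, the proof is complete.
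\end{proof}

\section{Concluding remarks}\label{sec:concl}

For bounded intensities in dimensions two to seven, we determined the minimax risk under exact and approximate source conditions for the total variation, up to logarithms. Variational Poisson denoising attains all these rates with a single threshold and keeps its regularity guarantee, provided that the test regions form a rich system of polynomial size. This gives a criterion for the choice of shapes raised in \cite{KKMWW}. In the plane, rotated rectangles, ellipses, and triangles give the $L^2$-rate $n^{-2/7}$ under the source condition, while the axis-parallel systems of Theorem~\ref{thm:squares} do not improve on $n^{-1/4}$. Theorem~\ref{thm:interp} is deterministic, so it applies to any noise model in which \eqref{eq:means} can be ensured.

Several questions remain. The logarithmic factor in Theorem~\ref{thm:upper} is not optimized. The restriction $d\le7$ comes from singular minimizing cones, and we do not know whether Theorem~\ref{thm:interp} holds without it. Finally, rich systems contain more regions than systems of squares, and we have not studied the resulting computational cost.

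\begin{thebibliography}{99}\small

\bibitem{dALM} M.~del \'Alamo, H.~Li, and A.~Munk. Frame-constrained total variation regularization for white noise regression. \emph{Ann. Statist.} 49, 2021. arXiv:1807.02038.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20, 2004.

\bibitem{CD} E.~J. Cand\`es and D.~L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. \emph{Comm. Pure Appl. Math.} 57, 2004.

\bibitem{CG} E.~J. Cand\`es and F.~Guo. New multiscale transforms, minimum total variation synthesis: applications to edge-preserving image reconstruction. \emph{Signal Process.} 82, 2002.

\bibitem{CDPP} A.~Chambolle, V.~Duval, G.~Peyr\'e, and C.~Poon. Geometric properties of solutions to the total variation denoising problem. \emph{Inverse Problems} 33, 2017. arXiv:1602.00087.

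\bibitem{CE} T.~F. Chan and S.~Esedo\=glu. Aspects of total variation regularized $L^1$ function approximation. \emph{SIAM J. Appl. Math.} 65, 2005.

\bibitem{ChG} S.~Chatterjee and S.~Goswami. New risk bounds for 2D total variation denoising. arXiv:1902.01215.

\bibitem{CL} M.~Cicalese and G.~P. Leonardi. A selection principle for the sharp quantitative isoperimetric inequality. \emph{Arch. Ration. Mech. Anal.} 206, 2012.

\bibitem{CDDD} A.~Cohen, W.~Dahmen, I.~Daubechies, and R.~DeVore. Harmonic analysis of the space BV. \emph{Rev. Mat. Iberoam.} 19, 2003.

\bibitem{Don} D.~L. Donoho. Wedgelets: nearly minimax estimation of edges. \emph{Ann. Statist.} 27, 1999.

\bibitem{FHLS} J.~Fischer, S.~Hensel, T.~Laux, and T.~M. Simon. The local structure of the energy landscape in multiphase mean curvature flow: weak-strong uniqueness and stability of evolutions. arXiv:2003.05478.

\bibitem{FMM12} K.~Frick, P.~Marnitz, and A.~Munk. Shape-constrained regularization by statistical multiresolution for inverse problems: asymptotic analysis. \emph{Inverse Problems} 28, 2012. arXiv:1003.3323.

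\bibitem{FMM13} K.~Frick, P.~Marnitz, and A.~Munk. Statistical multiresolution estimation for variational imaging: with an application in Poisson-biophotonics. \emph{J. Math. Imaging Vision} 46, 2013.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{GLM} M.~Grasmair, H.~Li, and A.~Munk. Variational multiscale nonparametric regression: smooth functions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54, 2018.

\bibitem{Hof} B.~Hofmann. Approximate source conditions in Tikhonov--Phillips regularization and consequences for inverse problems with multiplication operators. \emph{Math. Methods Appl. Sci.} 29, 2006.

\bibitem{HW} M.~Holler and B.~Wirth. Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757.

\bibitem{HR} J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising. arXiv:1603.09388.

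\bibitem{IMS} J.~A. Iglesias, G.~Mercier, and O.~Scherzer. A note on convergence of solutions of total variation regularized linear inverse problems. \emph{Inverse Problems} 34, 2018. arXiv:1711.06495.

\bibitem{KKMWW} C.~Kanzow, F.~Kr\"amer, P.~Mehlitz, G.~Wachsmuth, and F.~Werner. Variational Poisson denoising via augmented Lagrangian methods. arXiv:2304.06434.

\bibitem{Led} M.~Ledoux. On improved Sobolev embedding theorems. \emph{Math. Res. Lett.} 10, 2003.

\bibitem{Mag} F.~Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.

\bibitem{Nem} A.~Nemirovski. Nonparametric estimation of smooth regression functions. \emph{Soviet J. Comput. Systems Sci.} 23, 1985.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
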